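# The Worst-Case Bias of Nadaraya–Watson Kernel Regression over All Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds on the bias of the Gaussian Nadaraya–Watson estimator usually rest on regularity of the design, which a user can rarely verify. We determine the worst-case mean-square bias when nothing is assumed about the design. For an $L$-Lipschitz regression function on $\mathbb R^d$, any bandwidth $h$ and any sample size, it is at most
$$L^2\big(D+(\rho d+O(\log d))h^2\big),\qquad \rho=\min_{1/2<s<1}\frac{-\log(1-s^2)}{2s-1}\approx1.6524,$$
where $D$ is the mean squared distance from the query to the nearest sample. A matching lower bound holds for all $D$ and $h$. We also give an explicit guarantee that does not involve the ambient dimension, an asymptotically sharp bound valid for every data set, the exact constant $(2/\sqrt3)^d$ in the Gaussian covering lemma, and a law of the iterated logarithm for the pointwise bias.

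## 1 Introduction

The estimator of Nadaraya (1964) and Watson (1964) predicts by averaging nearby responses. Because it is so simple, one may hope to guarantee its accuracy. Given the inputs, the noise in a prediction is a weighted sum of independent terms and is easy to control. The bias is harder. Normalizing the weights pulls the prediction towards heavily sampled regions, and with a Gaussian kernel this pull acts at any distance.

Rosenblatt (1969) described the bias for a smooth design and a vanishing bandwidth. Tosatto, Akrour and Peters (2020), motivated by safety-critical applications, asked for hard bounds at a finite bandwidth under minimal assumptions. They gave a pointwise bound for the Gaussian kernel and weakly Lipschitz regression functions. It concerns infinitely many samples, it requires a design density with a known log-Lipschitz constant, and it contains a factor exponential in the dimension. Data with clusters, discrete features or low-dimensional structure may have no density at all.

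A separate literature avoids assumptions on the design. It establishes consistency for every distribution of the inputs (Stone, 1977; Devroye and Wagner, 1980; Spiegelman and Sacks, 1980; Greblicki et al., 1984; Devroye and Krzyżak, 1989). Rates are known for the window kernel (Györfi et al., 2002) and, with a logarithmic factor, for the Gaussian kernel (Conn and Li, 2019). These results do not identify how large the Gaussian bias can be. High-dimensional asymptotics have been computed for the uniform design on a sphere (Zavatone-Veth and Pehlevan, 2024).

We find the worst case over all designs, up to an additive $O(L^2h^2\log d)$. It is the sum of two terms. One is the squared error $L^2D$ that nearest-neighbour prediction can incur, with coefficient exactly one. The other is the cost of smoothing, $\rho L^2dh^2$. The kernel has second moment $dh^2$, so an unfavourable design can inflate this moment, but in high dimension only by the factor $\rho\approx1.65$. The finite-sample upper bounds come from deterministic inequalities that hold for every finite set of points.

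Several ideas in the proofs have precedents.

- Proposition 1 is a weighted relative of the maximum-diversity theorem of Leinster and Meckes (2016) and Leinster and Roff (2021).
- Replacing a kernel by a positive definite minorant with a small diagonal is the mechanism behind the energy bounds of Cohn and Kumar (2007) and Cohn and de Courcy-Ireland (2018). Our minorant is inspired by the sphere-packing argument of Shannon et al. (1967).
- The use of cones and exchangeability goes back to Stone (1977).

## 2 Preliminaries

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y=m(X)+\epsilon$ and $\mathbb E[\epsilon\mid X]=0$. The law $\mu$ of $X\in\mathbb R^d$ is the *design*. With $|\cdot|$ the Euclidean norm and $K_h(u)=e^{-|u|^2/(2h^2)}$, the estimator is
$$\hat m_n(x)=\frac{\sum_iK_h(x-X_i)Y_i}{\sum_iK_h(x-X_i)}.$$
Its infinite-sample weights are
$$P_h(x,dz)=\frac{K_h(x-z)\,\mu(dz)}{K_h*\mu(x)}.$$
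We consider the conditional bias, the ordinary bias and the infinite-sample bias:
$$b_n(x)=\mathbb E[\hat m_n(x)\mid X_1,\dots,X_n]-m(x),\qquad \bar b_n(x)=\mathbb E\,b_n(x),$$
$$b_\infty(x)=\int(m(z)-m(x))P_h(x,dz).$$
The last is the quantity studied by Tosatto et al. (2020). The query $X\sim\mu$ is independent of the sample, and
$$\Delta_n=\min_{i\le n}|X-X_i|.$$
Jensen's inequality gives $\mathbb E\,\bar b_n(X)^2\le\mathbb E\,b_n(X)^2$. We prove upper bounds for the larger quantity and lower bounds for the smaller.

For comparison, we recall the standard design-free result. We do not use it below.

**Theorem 1** *(Window kernel; Györfi et al., 2002, Theorem 5.2).* Replace $K_h$ by the indicator of the ball of radius $h\le1$, with $0/0=0$. Suppose that $\mu$ has compact support $S$, that $m$ is $L$-Lipschitz and that $\operatorname{Var}(\epsilon\mid X)\le\sigma^2$. Then
$$\mathbb E(\hat m_n(X)-m(X))^2\le L^2h^2+c\,\frac{\sigma^2+\sup_S m^2}{nh^d},$$
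where $c$ depends only on $d$ and the diameter of $S$.

The term $L^2h^2$ is immediate there, since the window ignores distant samples. The Gaussian kernel admits no such bound at a prescribed point. If $\mu=\eta\delta_0+(1-\eta)\delta_T$ and $m(x)=x$, then $b_\infty(0)\to T$ as $\eta\to0$, however large $T$ is. A design-free guarantee must therefore allow exceptional queries.

## 3 Main Result

We use the pointwise notion of smoothness adopted by Tosatto et al. (2020).

**Definition 1** *(Weak Lipschitz continuity).* The function $m$ is weakly Lipschitz at $x$ with constant $L(x)$ if $|m(z)-m(x)|\le L(x)|z-x|$ for all $z$ in the support of $\mu$.

Our assumptions are the following.

- **A1.** $\mu$ is any Borel probability measure on $\mathbb R^d$.
- **A2.** $m$ is Borel and is weakly Lipschitz at $\mu$-almost every $x$.
- **A3.** $L(x)\le L$ for $\mu$-almost every $x$.

A vector of bandwidths $(h_1,\dots,h_d)$ reduces to $h=1$ by rescaling the coordinates. A Lipschitz constant $L_m$ for the $\ell_1$-norm then gives $L=L_m(\sum_lh_l^2)^{1/2}$. Throughout, $\rho$ is the constant defined in the abstract.

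**Theorem 2** *(Worst-case bias over all designs).* There is an absolute constant $C$ such that the following hold for all $d\ge2$ and $h>0$.

(a) Under A1–A3, for every $n\ge1$,
$$\mathbb E\,b_n(X)^2\le L^2\Big(\mathbb E\Delta_n^2+(\rho d+C\log d)h^2\Big),\qquad \mathbb E\,b_\infty(X)^2\le\rho L^2dh^2 .$$

(b) Let $m(x)=L|x|$. For every $D>0$ there are a compactly supported design and a sample size $n$ such that $\mathbb E\Delta_n^2\le D$ and
$$\mathbb E\,\bar b_n(X)^2\ge L^2\Big(D+(\rho d-C\log d)h^2\Big).$$
There is also a design with $\mathbb E\,b_\infty(X)^2\ge L^2(\rho d-C\log d)h^2$.

The coefficients $1$ and $\rho$ are thus optimal simultaneously, whatever the ratio of $D$ to $dh^2$. We have not optimized $C$. The next bound doubles the nearest-neighbour term, but it is fully explicit and adapts to data that lie near a subspace.

**Theorem 3** *(Explicit guarantee).* Assume A1–A2. Fix $n\ge1$, $h>0$, $\alpha\in(0,1)$ and an affine subspace $V$ of dimension $k\le d$. On an event of probability at least $1-\alpha$ that does not depend on $m$,
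$$b_n(X)^2\le L(X)^2\Big(1.66\,kh^2+4\operatorname{dist}(X,V)^2+2\Delta_n^2+4h^2\log\frac2\alpha\Big).$$
If A3 holds and $\mu$ has a covariance matrix with eigenvalues $v_1,\dots,v_d$, then
$$\mathbb E\,b_n(X)^2\le L^2\Big(\sum_{l=1}^d\min\{1.66h^2,4v_l\}+2\,\mathbb E\Delta_n^2+3h^2\Big).$$

**Corollary 1.** Assume A1–A3 and $\operatorname{Var}(\epsilon\mid X)\le\sigma^2$. If $\mu$ is supported in a ball of radius $B\ge h$, then
$$\mathbb E(\hat m_n(X)-m(X))^2\le(1.66d+5)L^2h^2+\frac{6\sigma^2+8\cdot3^dL^2B^2}{n}\Big(\frac Bh\Big)^d .$$

In particular, the Gaussian kernel attains the rate $n^{-2/(d+2)}$ for every compactly supported design, with no logarithmic factor.

At the observed inputs, the guarantee involves no probability.

**Theorem 4** *(Every data set).* For all inputs $x_1,\dots,x_n\in\mathbb R^d$, all $h>0$ and all $L$-Lipschitz $m$,
$$\frac1n\sum_{i=1}^nb_n(x_i)^2\le L^2h^2\min\{\rho d,\,2\log n\}.$$
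The supremum of the left side over inputs and functions, divided by the right side, tends to $1$ as $\min\{n,d\}\to\infty$.

The covering lemma of Devroye and Krzyżak (1989) bounds the total influence of one location, uniformly over designs. It is a basic tool of distribution-free consistency theory. For averages over balls, the corresponding bound is governed by a Besicovitch intersection property (Aldaz, 2019). The Gaussian integrals also occur in work on normalized attention (arXiv:2612.16942). Our method gives their exact supremum.

**Theorem 5** *(Sharp covering lemma).* For every $d\ge1$, every design, every $h>0$ and every $y\in\mathbb R^d$,
$$\int\frac{K_h(x-y)}{K_h*\mu(x)}\,\mu(dx)\le\Big(\frac2{\sqrt3}\Big)^d,$$
with equality for $\mu=\mathcal N(y,h^2I)$. The largest norm of $P_h$ on $L^1(\mu)$ over all designs is therefore $(2/\sqrt3)^d$.

Finally, we identify what replaces Rosenblatt's pointwise order $h^2$ when the design is arbitrary.

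**Theorem 6** *(Law of the iterated logarithm).* Under A1–A2, for $\mu$-almost every $x$,
$$\limsup_{h\to0}\frac{|b_\infty(x)|}{h\sqrt{2\log\log(1/h)}}\le L(x).$$
There is a design on $[0,1]$ for which, with $m(x)=x$, the left side equals $1$ almost everywhere.

The proofs are in the Appendix.

## 4 Numerical Illustration

Two examples that can be computed directly explain the constant. Take $h=1$.

For $\mu=\mathcal N(0,vI)$, the weights $P_1(x,\cdot)$ are Gaussian, and
$$\iint|x-z|^2P_1(x,dz)\,\mu(dx)=d\big(1-(1+v)^{-2}\big)<d.$$
This example would suggest the constant $1$.

Now place a small atom at the origin, and spread the remaining mass uniformly on the sphere of radius $\sqrt{zd}$. Consider a query on the sphere. By Laplace's method, the kernel mass it receives from the sphere, relative to that from the atom, is $e^{d\Lambda(z)+o(d)}$, where
$$\Lambda(z)=\max_{|\tau|<1}\Big\{z\big(\tau-\tfrac12\big)+\tfrac12\log(1-\tau^2)\Big\}.$$
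The same spherical integral appears in Lucibello and Mézard (2024) and Zavatone-Veth and Pehlevan (2024).

| $z$ | $2/3$ | $1$ | $1.5$ | $\rho$ | $2$ |
|---|---|---|---|---|---|
| $\Lambda(z)$ | $-0.144$ | $-0.123$ | $-0.035$ | $0$ | $0.091$ |

For $0<z<\rho$, the atom determines almost the whole prediction at every query. For $z>\rho$, it loses its influence on the sphere. Theorem 2 shows that no other design has a substantially longer reach.

## A Appendix

By scaling we take $h=1$ unless stated otherwise, and write $K=K_1$. The letter $C$ denotes absolute constants that may change from line to line. The notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refers to $L^2(\mathbb R^d)$.

The derivative of the function defining $\rho$ has the sign of
$$\frac{s(2s-1)}{1-s^2}+\log(1-s^2).$$
This expression increases on $(1/2,1)$ and changes sign between $0.742$ and $0.743$. The minimizer $s_*$ lies in that interval, and
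$$\rho=\frac{s_*}{1-s_*^2},\qquad-\log(1-s_*^2)=(2s_*-1)\rho,\qquad1.65<\rho<1.66.\tag{1}$$

### A.1 The basic inequality

**Proposition 1.** Let $\nu$ be a finite nonzero measure on an index space. Let $\psi_x(w)\ge0$ be jointly measurable with $0<\|\psi_x\|\le1$, and let $G\ge0$ with $\|G\|=1$. Then
$$\int\frac{\langle\psi_x,G\rangle^2}{\int\langle\psi_x,\psi_z\rangle\,\nu(dz)}\,\nu(dx)\le1.$$

*Proof.* Put $\Psi=\int\psi_z\,\nu(dz)$. For $\nu$-almost every $x$, the function $\psi_x$ vanishes almost everywhere on $\{\Psi=0\}$. By Cauchy–Schwarz,
$$\langle\psi_x,G\rangle^2\le\langle\psi_x,\Psi\rangle\int_{\Psi>0}\frac{\psi_x}{\Psi}\,G^2 .$$
Divide by $\langle\psi_x,\Psi\rangle$ and integrate in $x$. ∎

Define
$$\phi_x(w)=(2/\pi)^{d/4}e^{-|w-x|^2},\qquad\text{so that}\qquad\langle\phi_x,\phi_z\rangle=K(x-z).$$

**Proposition 2.** For every finite nonzero measure $\nu$ on $\mathbb R^d$, every $y\in\mathbb R^d$ and all $s_1,\dots,s_d\in[0,1)$,
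$$\int\frac{\exp\big(-\sum_l(1-s_l)(x_l-y_l)^2\big)}{K*\nu(x)}\,\nu(dx)\le\prod_l(1-s_l^2)^{-1/2}.$$

*Proof.* Let $\beta_l=(1-s_l)/(1+s_l)$ and
$$G(w)=\prod_l(2\beta_l/\pi)^{1/4}e^{-\beta_l(w_l-y_l)^2}.$$
Then $\|G\|=1$, and Gaussian integration gives
$$\langle\phi_x,G\rangle^2=\prod_l\frac{2\sqrt{\beta_l}}{1+\beta_l}\,e^{-\frac{2\beta_l}{1+\beta_l}(x_l-y_l)^2}=\prod_l\sqrt{1-s_l^2}\;e^{-(1-s_l)(x_l-y_l)^2}.$$
Apply Proposition 1 with $\psi_x=\phi_x$. ∎

**Proof of Theorem 5.** The inequality is Proposition 2 with all $s_l=1/2$. For $\mu=\mathcal N(y,I)$ we have $K*\mu(x)=2^{-d/2}e^{-|x-y|^2/4}$. The integral then equals $2^{d/2}(3/2)^{-d/2}=(2/\sqrt3)^d$.

By Tonelli's theorem, the norm of $P_h$ on $L^1(\mu)$ is the $\mu$-essential supremum of the integral as a function of $y$. This function is lower semicontinuous by Fatou's lemma, so the Gaussian design attains the bound. ∎

For general $h$, put
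$$R_h(x)^2=\int|x-z|^2P_h(x,dz),$$
so that $|b_\infty(x)|\le L(x)R_h(x)$. Apply Proposition 2 with all $s_l=s\in(1/2,1)$, integrate over $y\sim\mu$, and use Jensen's inequality for $P_h(x,\cdot)$. This gives
$$\int\exp\Big(\big(s-\tfrac12\big)\frac{R_h(x)^2}{h^2}\Big)\mu(dx)\le(1-s^2)^{-d/2}.\tag{2}$$
Taking $s=s_*$ and using Jensen's inequality again yields
$$\int R_h^2\,d\mu\le\rho dh^2.\tag{3}$$
This proves the infinite-sample bound of Theorem 2(a), for every $d\ge1$.

### A.2 Finite samples with explicit constants

Let $x_1,\dots,x_N$ be any $N=n+1$ points, with repetitions allowed. For $i\ne j$ define
$$r_{ij}=|x_i-x_j|,\qquad S_i=\sum_{j\ne i}e^{-r_{ij}^2/2},\qquad W_{ij}=\frac{e^{-r_{ij}^2/2}}{S_i},$$
$$D_i=\min_{j\ne i}r_{ij}^2,\qquad Q_i=\sum_{j\ne i}W_{ij}r_{ij}^2 .$$
Then $\sum_{j\ne i}W_{ij}=1$ and
$$S_i\ge e^{-D_i/2}.\tag{4}$$

When the points are $X_1,\dots,X_n,X$, we have $D_N=\Delta_n^2$ and, almost surely,
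$$b_n(X)^2\le L(X)^2Q_N.\tag{5}$$
By exchangeability, the averages over $i$ below have the same expectation as their $N$-th terms.

**Proof of Theorem 3.** Choose coordinates in which $V$ is spanned by the first $k$ axes, and fix $j$. Apply Proposition 2 with $\nu=\sum_i\delta_{x_i}$ and with $y$ the projection of $x_j$ on $V$. Take $s_l=3/4$ for $l\le k$ and $s_l=0$ otherwise. We obtain
$$\sum_{i\ne j}\frac{\exp\big(-r_{ij}^2/4-\operatorname{dist}(x_i,V)^2\big)}{1+S_i}\le(16/7)^{k/2}.$$
By (4), $1+S_i\le2e^{D_i/2}S_i$. Hence
$$\sum_{i\ne j}W_{ij}\exp\Big(\tfrac14\big(r_{ij}^2-4\operatorname{dist}(x_i,V)^2-2D_i\big)\Big)\le2(16/7)^{k/2}.$$
Average over $j$, apply Jensen's inequality to each row of $W$, and use exchangeability:
$$\mathbb E\exp\Big(\tfrac14\big(Q_N-4\operatorname{dist}(X,V)^2-2\Delta_n^2\big)\Big)\le2(16/7)^{k/2}.$$
Since $2\log(16/7)<1.66$, the first claim follows from Markov's inequality and (5).

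For the second claim, use Jensen's inequality and $4\log2<3$. Let $V$ pass through $\mathbb EX$ along the eigenvectors with $4v_l>1.66$. Then $\mathbb E\operatorname{dist}(X,V)^2$ is the sum of the remaining eigenvalues. ∎

**Proof of Corollary 1.** Proposition 2, with $y$ the centre of the ball and $1-s_l=B^{-2}$, gives $\sum_i(1+S_i)^{-1}\le eB^d$. Also
$$\sum_{j\neq i}W_{ij}^2\le\min\{1,1/S_i\}\le\frac2{1+S_i}.$$
The expected conditional variance is therefore at most $2e\sigma^2B^d/n$.

The points with $D_i>1$ are more than $1$ apart, so there are at most $(3B)^d$ of them. Thus $\mathbb E\Delta_n^2\le1+4B^2(3B)^d/n$. Now add the bias bound of Theorem 3. ∎

### A.3 Finite samples with sharp constants

The factor $2$ on $\Delta_n^2$ came from the diagonal term in $1+S_i$. To remove it, we restrict each $\phi_{x_i}$ to a small set. This treats points at moderate distance from $x_j$. A cone argument treats the others.

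Let $d\ge2$ and fix $j$. Translate so that $x_j=0$, and for $i\ne j$ write
$$r_i=|x_i|,\qquad W_i=W_{ij},\qquad t_i=r_i^2-D_i-\rho d.$$
We write $f\approx g$ if $d^{-C}\le f/g\le d^C$. Let $\omega_d$ be the area of the unit sphere in $\mathbb R^d$, with $\omega_1=2$. Stirling's formula gives
$$\omega_{d-1}\approx\omega_d\approx(2\pi e/d)^{d/2}.$$

**Proposition 3** *(Near points).* Let $I=\{i\ne j:\ t_i>0,\ r_i\le10\sqrt d\}$. There is an absolute constant $C_0>0$ such that
$$\sum_{i\in I}W_ie^{t_i/12}\le d^{C_0}.$$

*Proof.* Write $s=s_*$. For $z\ge\rho$ define
$$u=u(z)=1+s+\tfrac34(z-\rho),$$
$$J_1(z)=(1-s)^2z+u-1-\log u,\qquad J_2(z)=\log\Big(1+\frac{(1+s)^2z}{u}\Big).$$

*Step 1: two scalar inequalities.* We claim that
$$J_2(z)\le\rho,\qquad J_1(z)+J_2(z)\le z-\frac{z-\rho}6.\tag{6}$$
By (1), $0<1+s-\frac34\rho<\frac34\rho$. It follows that $\frac34z\le u\le\frac32z$. As $s<3/4$, we get $J_2\le\log(61/12)<1.63<\rho$.

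At $z=\rho$ we have $u=1+s$ and $1+(1+s)\rho=1/(1-s)$. By (1),
$$J_1(\rho)+J_2(\rho)=(1-s)^2\rho+s-\log(1-s^2)=\rho\big[(1-s)^2+(1-s^2)+(2s-1)\big]=\rho.$$
Moreover,
$$(J_1+J_2)'=(1-s)^2+\frac34-\frac3{2u}+\frac{\frac34+(1+s)^2}{u+(1+s)^2z}.$$
The last fraction is at most $1/z$, and $3/(2u)\ge1/z$. The derivative is thus at most $(1-s)^2+3/4<5/6$. This proves (6).

*Step 2: the test functions.* Let
$$G(w)^2=\frac{\mathbf 1\{0<|w|\le20\sqrt d\}}{20\sqrt d\;\omega_d\,|w|^{d-1}},$$
so that $\|G\|=1$. For $i\in I$ put
$$z_i=r_i^2/d\in(\rho,100],\qquad u_i=u(z_i),\qquad a_i=\frac{(1+s)r_i}2,\qquad c_i=\frac{\sqrt{u_id}}2.$$
Both $a_i$ and $c_i$ lie in $[\sqrt d/2,\,9\sqrt d]$. Define
$$A_i=\Big\{\xi\frac{x_i}{r_i}+v:\ v\perp x_i,\ \ a_i\le\xi\le a_i+d^{-1/2},\ \ c_i\le|v|\le c_i+d^{-1/2}\Big\}.$$
This set lies in the ball of radius $20\sqrt d$. On $A_i$, each of $|w-x_i|^2$, $d\log|w|$ and $d\log|v|$ varies by at most an absolute constant. Consequently
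$$\operatorname{vol}(A_i)\approx\omega_dc_i^d\approx(\pi eu_i/2)^{d/2},$$
$$p_i:=\int_{A_i}\phi_{x_i}^2\approx(eu_i)^{d/2}e^{-2(r_i-a_i)^2-2c_i^2}=e^{-dJ_1(z_i)/2},$$
$$q_i:=\int_{A_i}G^2\approx\Big(\frac{c_i^2}{a_i^2+c_i^2}\Big)^{d/2}=e^{-dJ_2(z_i)/2}.$$
Let $\psi_i=\phi_{x_i}\mathbf 1_{A_i}$. Both $\phi_{x_i}$ and $G$ are constant on $A_i$ up to bounded factors, so $\langle\psi_i,G\rangle^2\approx p_iq_i$.

*Step 3: conclusion.* Since $0\le\psi_i\le\phi_{x_i}$, we have $\sum_{k\in I}\langle\psi_i,\psi_k\rangle\le p_i+S_i$. Proposition 1, with counting measure on $I$, gives
$$\sum_{i\in I}\frac{p_iq_i}{p_i+S_i}\le d^C.$$
By (4),
$$\frac{p_iq_i}{p_i+S_i}\ge\frac{q_i\min\{p_i,S_i\}}{2S_i}\ge\frac{d^{-C}}{S_i}\exp\Big(-\tfrac12\big[dJ_2(z_i)+\max\{dJ_1(z_i),D_i\}\big]\Big).$$
By (6), the bracket is at most
$$\max\Big\{r_i^2-\frac{r_i^2-\rho d}6,\ \rho d+D_i\Big\}\le r_i^2-\frac{t_i}6.$$
Each summand is therefore at least $d^{-C}W_ie^{t_i/12}$. ∎

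**Proposition 4** *(Far points).* Let $F=\{i:\ r_i>10\sqrt d\}$. Then
$$\sum_{i\in F}W_i(t_i)_+\le C.$$

*Proof.* Let $\gamma=\arcsin0.45$, so that $2\cos2\gamma=1.19$. For a unit vector $\theta$, let $F_\theta$ consist of the $i\in F$ for which $x_i$ makes an angle at most $\gamma$ with $\theta$. We first show that
$$\sum_{i\in F_\theta}W_i(t_i)_+\le Ce^{-\rho d/2}.\tag{7}$$

Suppose $F_\theta$ is nonempty, and let $i_0$ be an index in it of smallest radius. By (4), $W_{i_0}\le e^{-\rho d/2}e^{-t_{i_0}/2}$. This index contributes at most $e^{-\rho d/2}$.

Let $i,k\in F_\theta$ with $r_k\le r_i+1$. Since $r_i>14$, we have $r_k\le1.09r_i$, and so
$$|x_i-x_k|^2\le r_i^2+r_k(r_k-1.19r_i)\le r_i^2-0.1\,r_ir_k\le r_i^2-\sqrt d\,r_i.$$
Let $n_i$ be the number of such $k\ne i$. For $i\ne i_0$ we have $n_i\ge1$, and the display gives
$$W_i\le\frac{e^{-\sqrt d\,r_i/2}}{n_i}.$$

Divide $F_\theta$ into shells $\ell<r_i\le\ell+1$, for $\ell=10\sqrt d,\,10\sqrt d+1,\dots$. In a shell with $M$ indices, each $i\ne i_0$ has $n_i\ge\max\{1,M-1\}\ge M/2$. Since $(t_i)_+\le r_i^2$, the indices other than $i_0$ contribute at most
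$$2\sum_\ell(\ell+1)^2e^{-\sqrt d\,\ell/2}\le Cde^{-5d}.$$
This proves (7).

Now choose $\theta$ uniformly on the sphere. A spherical cap has at least the area of its base. Each $i\in F$ therefore belongs to $F_\theta$ with probability at least
$$\frac{\omega_{d-1}}{(d-1)\omega_d}\,0.45^{d-1}\ge d^{-C}\,0.45^d.$$
Because $0.45\,e^{\rho/2}>1.02$, this is at least a positive absolute constant times $e^{-\rho d/2}$. Averaging (7) over $\theta$ finishes the proof. ∎

**Proof of Theorem 2(a).** We have $(t-12C_0\log d)_+\le12\,d^{-C_0}e^{t/12}$ for every real $t$. Propositions 3 and 4 therefore give, for each $j$,
$$\sum_{i\ne j}W_{ij}\big(r_{ij}^2-D_i-\rho d-12C_0\log d\big)_+\le C.$$
Drop the positive part and average over $j$. The rows of $W$ sum to one, so
$$\frac1N\sum_iQ_i\le\frac1N\sum_iD_i+\rho d+C\log d .$$
This holds for every configuration of points. Exchangeability and (5) give the finite-sample bound. The infinite-sample bound follows from (3). ∎

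### A.4 Lower bounds

Let $U_r$ be the uniform law on the sphere of radius $r$ about the origin. For $d$ above a suitable absolute constant $d_0$, define $\bar r>0$ by
$$\bar r^2=\rho(d-3)-50\log d.$$

**Proposition 5.** For $d\ge d_0$, $0<r\le\bar r$ and $|x|=r$,
$$\kappa(r):=\frac{K*U_r(x)}{K(x)}\le e^{-r^2/20}+Cd^{-2}.$$

*Proof.* We have $\kappa(r)=\mathbb E\,e^{r^2(\tau-1/2)}$, where $\tau$ is one coordinate of a uniform unit vector. The density of $\tau$ is at most $\sqrt d\,(1-\tau^2)^{(d-3)/2}$.

The range $\tau\le0.45$ contributes at most $e^{-r^2/20}$. The range $0.45<\tau<0.55$ contributes at most
$$\sqrt d\,\exp\Big((d-3)\big[\rho/20+\tfrac12\log(1-0.45^2)\big]\Big)\le\sqrt d\,e^{-0.03(d-3)}.$$
For $\tau\ge0.55$, the definition of $\rho$ gives $e^{\rho(\tau-1/2)}\le(1-\tau^2)^{-1/2}$. Hence
$$e^{r^2(\tau-1/2)}\le d^{-5/2}(1-\tau^2)^{-(d-3)/2},$$
and this range contributes at most $d^{-2}$. ∎

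**Proof of Theorem 2(b).** Take $L=1$. For $d\ge d_0$ let
$$\mu_0=d^{-1}\delta_0+(1-d^{-1})U_{\bar r}.$$
At a query on the sphere, the origin has weight at least $1/(1+d\kappa(\bar r))\ge1-C/d$. The absolute bias is $\bar r$ times this weight. Thus
$$E_0:=\mathbb E\,b_\infty(X)^2\ge\rho d-C\log d.$$
For $2\le d<d_0$, the same inequality holds with $\mu_0=\delta_0$ after enlarging $C$. In that case set $\bar r=0$.

Under $\mu_0$, the law of large numbers and bounded convergence give $\mathbb E\,\bar b_n(X)^2\to E_0$ and $\mathbb E\Delta_n^2\to0$. Fix $n\ge2$ such that
$$\mathbb E\,\bar b_n(X)^2\ge E_0-1,\qquad D_0:=\mathbb E\Delta_n^2<\min\{1,D\}.$$
Choose $D'$ with $\max\{0,D-2\}<D'<D-D_0$. For a unit vector $\theta$, put
$$\mu_T=(1-\eta)\mu_0+\eta\,\delta_{T\theta},\qquad\eta=D'/T^2,$$
and let $T\to\infty$ with $n$ fixed.

The distance $\Delta_n$ exceeds $2\bar r$ in only two cases.

- The query alone is at $T\theta$. This contributes $D'+o(1)$ to $\mathbb E\Delta_n^2$.
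- All samples are at $T\theta$ and the query is not. This contributes $O(\eta^nT^2)=o(1)$.

Hence $\mathbb E\Delta_n^2\to D_0+D'<D$.

On the support of $\mu_0$, the bias $\bar b_n$ changes by at most $n\eta T=o(1)$. At $T\theta$, the noiseless prediction never exceeds $T$, and it is at most $\bar r$ when no sample falls there. So
$$|\bar b_n(T\theta)|\ge(1-\eta)^n(T-\bar r),$$
and this atom contributes at least $D'-o(1)$ to the mean-square bias. For large $T$ we conclude that
$$\mathbb E\,\bar b_n(X)^2\ge E_0+D-4\ge D+\rho d-C\log d.\qquad∎$$

**Proof of Theorem 4.** Take $L=1$. The bound $\rho d$ is (3) for the empirical measure.

At the query $x_i$, the normalizing sum is at least $1$. The weights $w_j$ therefore satisfy $|x_i-x_j|^2\le2\log(1/w_j)$. Their entropy is at most $\log n$, which gives $\sum_jw_j|x_i-x_j|^2\le2\log n$.

For sharpness, fix $\varepsilon\in(0,1/2)$ and let
$$r^2=\min\{\bar r^2,\ 2(1-\varepsilon)\log n\}.$$
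Place $\lceil\varepsilon n\rceil$ inputs at the origin, draw the others independently from $U_r$, and take $m(x)=|x|$. At an input on the sphere, $|b_n|=r/(1+Z)$, where $Z$ is the kernel mass from the sphere divided by that from the origin. By Proposition 5,
$$\mathbb EZ\le\frac{e^{r^2/2}+n\kappa(r)}{\varepsilon n}\le\frac{n^{-\varepsilon}+\kappa(r)}\varepsilon\longrightarrow0$$
as $\min\{n,d\}\to\infty$. By Jensen's inequality, some realization has average squared bias at least $(1-\varepsilon-o(1))r^2$. Let $\varepsilon\to0$. ∎

### A.5 The pointwise law

**Proof of Theorem 6.** Here $h$ varies. The function $R_h(x)$ is nondecreasing in $h$, because the derivative of $R_h(x)^2$ with respect to $1/(2h^2)$ is minus a variance.

Fix $\lambda\in(0,1)$ and let $h_k=\lambda^k$. By (2) with $s=(1+\lambda)/2$,
$$\mu\{R_{h_k}^2>2\lambda^{-2}h_k^2\log k\}\le(1-s^2)^{-d/2}k^{-1/\lambda}.$$
These probabilities are summable. By the Borel–Cantelli lemma, for almost every $x$, all large $k$ and all $h\in(h_{k+1},h_k]$,
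$$R_h(x)\le\lambda^{-2}h\sqrt{2\log k}.$$
Since $\log k\sim\log\log(1/h)$, letting $\lambda\uparrow1$ along a sequence proves the upper bound.

For sharpness, let $\mu$ be the law of $\sum_{k\ge2}\xi_k/k!$, where the digits $\xi_k\in\{0,1\}$ are independent and $\mathbb P(\xi_k=1)=1/k$. We use the bound $\sum_{i>k}1/i!\le1/(k\cdot k!)$.

Almost every $x$ has $\xi_k=1$ for infinitely many $k$. For such a $k$, put
$$a=1/k!,\qquad h=\frac a{\sqrt{2\lambda\log k}}.$$
Let $M\ge1/(k-1)!$ be the mass of the points whose digits before the $k$-th agree with those of $x$. Split the support into three groups.

1. The earlier digits agree and $\xi_k=0$. These points satisfy $|x-z-a|\le a/k$. Their kernel mass is at least $\frac12Mk^{-\lambda(1+1/k)^2}$.
2. The earlier digits agree and $\xi_k=1$. These points are within $a/k$ of $x$. Their kernel mass is at most $M/k$.
3. An earlier digit differs. These points are at distance between $ka/2$ and $1$ from $x$. Their kernel mass is at most $k^{-\lambda k^2/4}$.

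Relative to the first group, the second has weight $o(1)$ and the third has weight $o(a)$. For $m(x)=x$ it follows that
$$b_\infty(x)=-(1+o(1))\,a=-(1+o(1))\,h\sqrt{2\lambda\log k}.$$
Again $\log k\sim\log\log(1/h)$, so the limit superior is at least $\sqrt\lambda$. Let $\lambda\uparrow1$. ∎
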